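# How Far Can Uncoordinated Step Sizes Move the Limit of Exact First-Order Distributed Methods? A Sharp Bound for Convex Costs and Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the class of exact distributed methods considered by Malaspina, Jakovetić and Krejić, in which every node chooses its own step size at every iteration and the network is a time-varying weight-balanced digraph. When the problem has many solutions, we ask how far the nodes can move the limit through their step sizes. For smooth convex local costs and a suitable upper safeguard $d_{\max}$, we prove that the iterates converge, whatever steps are chosen. Their average stays, for all time, within $O(M^2Ld_{\max}R\sqrt{1+\ln\chi})$ of the centralized gradient flow. Here $M$ is the mixing time, $L$ the smoothness constant, $R$ the initial error, and $\chi$ bounds the ratio of the largest to the average step. An example shows that this estimate of the nodes' influence is optimal up to an absolute constant. With steps bounded away from zero, we also obtain last-iterate rates $o(1/k)$ for the optimality gap and for the gradient norm.

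## 1 Introduction

Let $n$ agents, connected by a network, cooperate to solve
$$\min_{y\in\mathbb R^p} f(y),\qquad f(y)=\frac1n\sum_{i=1}^n f_i(y),\tag{1}$$
where $f_i$ is known only to agent $i$.

Gradient tracking methods [1, 2] and their generalization [3] solve (1) exactly with non-diminishing steps. Node-dependent constant steps are studied on fixed networks in [4, 5, 6], and in [6] their heterogeneity is unrestricted. Steps that vary across both nodes and iterations are studied in [7, 8]. Apart from [4], these results on uncoordinated steps assume strong convexity. For merely convex costs and a common step, ergodic $O(1/k)$ rates are proved in [2] for fixed networks and in [9] for time-varying ones. Faster rates are available for accelerated methods with coordinated parameters [10].

Our starting point is the work of Malaspina, Jakovetić and Krejić [11]. They allow time-varying networks and time-varying uncoordinated steps in $[d_{\min},d_{\max}]$ simultaneously, and they prove R-linear convergence. Their conditions force $d_{\max}/d_{\min}<1+\mu/L$, where $\mu$ is the strong convexity constant. In that setting the minimizer is unique, so the freedom given to the nodes affects only the speed. When $\mu=0$ the condition cannot be met, and a new question appears:

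*Can the nodes use their step sizes to decide which solution is returned, or to prevent the iterates from settling at all?*

Similar freedoms do have such an effect. Apply gradient descent to $\frac12(y_1+y_2)^2$ from $(1,0)$, with a separate step for each coordinate. Steps $(\alpha,\alpha)$ lead to $(\frac12,-\frac12)$, and steps $(\alpha,2\alpha)$ lead to $(\frac23,-\frac23)$, however small $\alpha$ is.

Our contributions are the following.

- We prove that the iterates converge for convex costs and arbitrary steps below an upper safeguard. No positive lower safeguard is needed, and the limit is optimal whenever the average steps are not summable. This covers the spectral and local line search rules tested in [11], once they are safeguarded.
- We prove that, up to an error of order $M^2Ld_{\max}R\sqrt{1+\ln\chi}$, the steps only change the speed at which one fixed curve is traversed. The bound is uniform in time and does not depend on the dimension.
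- We show that the dependence on $M$, $d_{\max}$ and $\chi$ is jointly optimal. We also show that no dimension-free bound holds if only the sum is convex.
- We obtain last-iterate rates for the function value, the gradient norm and the disagreement. Under strong convexity we recover linear convergence without the restriction $d_{\max}/d_{\min}<1+\mu/L$.

To our knowledge, neither convergence of the iterates nor a bound on the location of their limit was known in this setting. We are also not aware of an earlier $o(1/k)$ last-iterate bound on the gradient norm for gradient tracking over time-varying networks, even with a common constant step.

The difficulty is that, with unequal steps, the tracking errors no longer cancel in the network average. The usual estimates make them square-summable, whereas we need them to be summable. We attach to every node a scalar clock and compare the node with the average trajectory at the time shown by that clock. The remaining error is controlled by the *variation* of the local gradients along the trajectory, and convexity makes this variation finite. We close the estimates by a small gain argument, as in [1, 11], but with polynomial weights. The closest centralized result we know is the uniform-in-time error bound for implicit Euler discretizations of convex gradient flows [12].

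Section 2 describes the model. Section 3 proves the convergence theorem. Section 4 shows that it is sharp, and Section 5 concludes.

## 2 The Model and the Methods

**Assumption A1.** Each $f_i$ is convex and differentiable with $L$-Lipschitz gradient, and $f$ attains its minimum $f^*$.

Let $|\cdot|$ be the Euclidean norm, $e=(1,\dots,1)^T\in\mathbb R^n$ and $J=I-\frac1nee^T$. For $v=(v_1,\dots,v_n)$ with scalar or vector blocks, put
$$\bar v=\frac1n\sum_i v_i,\qquad \tilde v=Jv,\qquad \|v\|^2=\frac1n\sum_i|v_i|^2 .$$
Matrices of order $n$ act blockwise. We write $\nabla F(x)=(\nabla f_i(x_i))_i$, fix a minimizer $y^*$ of $f$, and set $x^*=e\otimes y^*$.

**Assumption A2.** Each $W^k$ is a doubly stochastic matrix supported on the communication digraph of iteration $k$. There is an integer $M\ge1$ such that every product $P$ of $M$ consecutive matrices $W^k$ satisfies $\|P-\frac1nee^T\|\le\frac12$, both in the spectral norm and in the maximum row sum norm.

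**Remark 2.1.** The usual joint connectivity hypothesis [1, 9, 11] asks that every product $P$ of $m$ consecutive matrices satisfy $\|P-\frac1nee^T\|_2\le\nu<1$. It implies A2 with $M=m\lceil\ln(2\sqrt n)/(1-\nu)\rceil$.

The methods of [11] are
$$\begin{cases}x^{k+1}=W^kx^k-D^k\big(u^k+\nabla F(x^k)\big),\\ u^{k+1}=u^k+(W^k-I)\big(\nabla F(x^k)+u^k-B^kx^k\big).\end{cases}\tag{2}$$
Here $D^k=\operatorname{diag}(d^k)$, the vector $d^k=(d_1^k,\dots,d_n^k)$ collects the steps, and $\bar u^0=0$. We assume that $B^ke$ is a multiple of $e$, and that $B^k$ has norm at most $b$ in the two norms of A2. This includes DIGing ($B^k=0$) and the unified methods of [3] ($B^k=bI$ or $bW^k$).

**Assumption A3.** For all $i$ and $k$, we have $0\le d_i^k\le d_{\max}$ and $d_i^k\le\chi\,\bar d^k$, where $\chi\ge1$.

The second inequality only names a parameter. It always holds with $\chi=n$, and it holds with $\chi=d_{\max}/d_{\min}$ if there is a lower safeguard. Our results hold for each trajectory separately, so the steps and the networks may depend on the iterates in any way.

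We define
$$\rho=M^2(L+b)d_{\max},\qquad \varepsilon=\sqrt\chi\,\rho,$$
$$R=|\bar x^0-y^*|+\frac1L\|u^0+\nabla F(x^*)\|+\sqrt{M(1+b/L)}\,\|\tilde x^0\|.$$
Finally, $\Phi$ denotes the gradient flow: $\Phi'=-\nabla f(\Phi)$, $\Phi(0)=\bar x^0$. It depends neither on the steps nor on the networks.

## 3 Convergence Analysis

Throughout this section A1–A3 hold and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/24$ is a sufficiently small absolute constant. The symbol $\lesssim$ hides absolute constants, independent of $\varepsilon_0$. Dividing $f_i,u^k,B^k$ by $L$ and multiplying the steps by $L$, we may assume $L=1$ in the lemmas and proofs. We write
$$d=d_{\max},\qquad T=3Md\le\tfrac18,\qquad \kappa_j=2^{-\lfloor j/M\rfloor}.$$
By A2, a product of $j$ consecutive matrices $W^k$, restricted to vectors of mean zero, has norm at most $\kappa_j$ in both norms. Note that $\sum_j\kappa_j=2M$.

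With $z^k=u^k+\nabla F(x^k)$, method (2) becomes
$$\begin{aligned}x^{k+1}&=W^kx^k-D^kz^k,\\ z^{k+1}&=W^kz^k+\nabla F(x^{k+1})-\nabla F(x^k)+(I-W^k)B^k\tilde x^k,\end{aligned}\tag{3}$$
and $\bar z^k$ is the mean of $\nabla F(x^k)$.

We define the *clocks* $\tau^k\in\mathbb R^n$ by running the same method on linear costs. Starting from $\tau^0=0$ and $\omega^0=e$, let
$$\tau^{k+1}=W^k\tau^k+D^k\omega^k,\qquad \omega^{k+1}=W^k\omega^k-(I-W^k)B^k\tilde\tau^k.\tag{4}$$
Then $\bar\omega^k=1$. Put
$$t_k=\bar\tau^k,\qquad h_k=t_{k+1}-t_k=\frac1n\sum_id_i^k\omega_i^k,\qquad \theta_k=\max_i|\tilde\tau_i^k|.$$
If all $B^k=0$, then simply $t_k=\sum_{l<k}\bar d^l$.

**Lemma 1.** *For all $i,k$ we have $\frac12\le\omega_i^k\le\frac32$, $\tau_i^k\ge0$, $\theta_k\le T$ and $\frac12\bar d^k\le h_k\le\frac32\bar d^k$. For every $s\geq 0$, the set $\mathcal K(s)=\{k:|t_k-s|\le T\}$ satisfies*
$$\sum_{k\in\mathcal K(s)}\theta_k\lesssim\chi M^2d,\qquad \sum_{k\in\mathcal K(s)}\|\tilde\tau^k\|^2\lesssim MT^2.\tag{5}$$

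*Proof.* Suppose that the first three bounds hold before iteration $k$. For $l<k$, the entries of $D^l\omega^l$ lie in $[0,\frac32d]$. Hence (4) gives $\tau^k\ge0$ and $\theta_k\le2M\cdot\frac32d=T$. It also gives
$$\max_i|\omega_i^k-1|\le2M\cdot2bT\le12\varepsilon\le\tfrac12 .$$
This completes the induction, and the bounds on $h_k$ follow.

The set $\mathcal K(s)$ consists of consecutive integers. If it is nonempty, let $k_0$ be the first. The sum of the $h_k$ over it is at most $2T+\frac32d$, so $\sum_{\mathcal K(s)}\bar d^k\le5T$. For $k\ge k_0$,
$$\theta_k\le\kappa_{k-k_0}T+\frac32\sum_{l=k_0}^{k-1}\kappa_{k-1-l}\,\chi\bar d^l,\qquad \|\tilde\tau^k\|\le\kappa_{k-k_0}T+\frac32\sum_{l=k_0}^{k-1}\kappa_{k-1-l}\|d^l\|.$$
Summing the first inequality over $\mathcal K(s)$ gives a bound of order $\chi MT$. For the second we use $\|d^l\|^2\le d\,\bar d^l$ and Young's convolution inequality. The resulting $\ell^2$ norm is of order at most $\sqrt M\,T+M\sqrt{dT}\lesssim\sqrt M\,T$. ∎

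We call $w:[0,\infty)\to(0,\infty)$ a *weight* if $\ln w$ is $(1/T)$-Lipschitz. For a function $\varphi$ and a finite sequence $v=(v^k)$, let
$$\|\varphi\|_w^2=\int_0^\infty w^2|\varphi|^2\,dt,\qquad [v]_w^2=\sum_kw(t_k)^2\|v^k\|^2 .$$

**Lemma 2.** *Let $y^{k+1}=W^ky^k+v^k$ for $0\le k<K$, where $y^0$ and all $v^k$ have mean zero. Then, for every weight,*
$$[y]_w\lesssim\sqrt M\,w(0)\|y^0\|+M[v]_w .$$

*Proof.* We have $\|y^k\|\le\kappa_k\|y^0\|+\sum_{l<k}\kappa_{k-1-l}\|v^l\|$. Since $h_l\le T/(2M)$, we also have $w(t_{l+j})\le \exp(\frac{j}{2M})\,w(t_l)$. Because $\ln2>\frac12$, the sequence $\kappa_j\exp(\frac{j+1}{2M})$ has $\ell^1$ norm $\lesssim M$ and $\ell^2$ norm $\lesssim\sqrt M$. Young's inequality concludes the proof. ∎

To a locally Lipschitz curve $X$ in $\mathbb R^p$ we associate
$$G=\nabla F(e\otimes X),\qquad \gamma=\bar G=\nabla f(X),\qquad V=\|G'\|,\qquad \eta=X'+\gamma .$$
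Thus $\eta$ measures the failure of $X$ to be a gradient flow.

A convex function with 1-Lipschitz gradient satisfies $|\nabla f_i(y)-\nabla f_i(y')|^2\le\langle\nabla f_i(y)-\nabla f_i(y'),y-y'\rangle$ [13, Theorem 2.1.5]. Passing to derivatives and averaging over $i$, we get almost everywhere
$$V^2\le\langle\gamma',X'\rangle,\qquad |\gamma'|\le V\le|X'|.\tag{6}$$
This is the only place where the convexity of each individual $f_i$ is used.

The next lemma is a perturbed form of the classical time-weighted estimates for convex gradient flows [14]. Similar potentials are used for gradient descent in [15].

**Lemma 3.** *Let $X$ be locally Lipschitz on $[s,\infty)$, and let $\ell(t)=t-s+\ell_0$ with $0\le\ell_0\le1$. For a minimizer $y$ of $f$, put*
$$Q=|X(s)-y|+\int_s^\infty|\eta|+\Big(\int_s^\infty\ell^2|\eta|^2\Big)^{1/2}.$$
*Then*
$$\sup_{t\ge s}\Big(|X-y|^2+\ell\,(f(X)-f^*)+\ell^2|\gamma|^2\Big)+\int_s^\infty\big(\ell|\gamma|^2+\ell^2V^2\big)\lesssim Q^2 .$$

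*Proof.* Let $E=2|X-y|^2+4\ell(f(X)-f^*)+\ell^2|\gamma|^2$, so that $E(s)\le5|X(s)-y|^2$. Convexity gives $f(X)-f^*\le\langle\gamma,X-y\rangle$. By (6),
$$2\langle\gamma,\gamma'\rangle=2\langle\eta-X',\gamma'\rangle\le2|\eta|V-2V^2\le|\eta|^2-V^2 .$$
Differentiating $E$ and using these two inequalities, we obtain
$$E'+2\ell|\gamma|^2+\ell^2V^2\le4\langle X-y+\ell\gamma,\eta\rangle+\ell^2|\eta|^2\le8\sqrt E\,|\eta|+\ell^2|\eta|^2 .$$
The maximum $E^*$ of $E$ on any interval $[s,t]$ therefore satisfies $E^*\le5Q^2+8Q\sqrt{E^*}$. Hence $\sqrt{E^*}\le9Q$. Integrating the differential inequality again bounds the integral term. ∎

Now fix a horizon $K$. Let $X$ be the piecewise affine curve with $X(t_k)=\bar x^k$ for $k\le K$, continued on $[t_K,\infty)$ by the gradient flow. It is well defined, since $h_k=0$ forces $d^k=0$ and hence $\bar x^{k+1}=\bar x^k$. Its residual $\eta$ is bounded and vanishes after $t_K$.

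For $k\le K$ set $\gamma^k=\nabla f(\bar x^k)$ and
$$a^k=\tilde x^k+\tilde\tau^k\otimes\gamma^k,\qquad c^k=z^k-\omega^k\otimes\gamma^k,\qquad r^k=\nabla F(x^k)-G(t_k).$$
The vectors $a^k$ and $c^k$ are the parts of the disagreement and of the search direction that the clocks do not explain.

**Lemma 4.** *For every weight $w$ and every $t^\circ\in\mathbb R$,*
$$\|\eta\|_w\lesssim w(0)\sqrt\rho\,R+M^2d\,\mathcal N,\tag{7}$$
*where*
$$\mathcal N=\|V\|_w+\|\gamma\mathbf 1_{t\le t^\circ+T}\|_w+\sqrt\chi\,\|V\mathbf 1_{t\ge t^\circ-T}\|_w .$$
*Moreover,*
$$[a]_w\lesssim w(0)\big(\sqrt M\|\tilde x^0\|+\varepsilon R\big)+\varepsilon\big(\|V\|_w+\|\eta\|_w\big).\tag{8}$$

*Proof.* We first bound $a$ and $c$ in terms of $r$, then $r$ in terms of $V$ and $\eta$, and finally $\eta$ in terms of $c$.

Let $\Delta$ denote the forward difference in $k$. From (3) and (4),
$$\begin{aligned}a^{k+1}&=W^ka^k-JD^kc^k+\tilde\tau^{k+1}\otimes\Delta\gamma^k,\\ c^{k+1}&=W^kc^k+\Delta r^k+\Delta G(t_k)+(I-W^k)B^ka^k-\omega^{k+1}\otimes\Delta\gamma^k .\end{aligned}$$
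We also have $\bar c^k=\bar r^k$, $a^0=\tilde x^0$ and $\|\tilde c^0\|=\|\tilde z^0\|\le R$.

Both $\|\Delta G(t_k)\|$ and $|\Delta\gamma^k|$ are at most $v^k:=\int_{t_k}^{t_{k+1}}V$. By Cauchy–Schwarz, $[v]_w\lesssim\sqrt d\,\|V\|_w$. Lemma 2, applied to $a$ and to $\tilde c$, gives
$$[a]_w\lesssim\sqrt M\,w(0)\|\tilde x^0\|+Md\,[c]_w+MT\sqrt d\,\|V\|_w,\tag{9}$$
$$[c]_w\lesssim\sqrt M\,w(0)R+M\big([r]_w+b[a]_w+\sqrt d\,\|V\|_w\big).\tag{10}$$

We estimate $r^k$ in two different ways. Suppose first that $t_k>t^\circ$. Let $I_k=[t_k-\theta_k,t_k+\theta_k]\cap[0,\infty)$, which contains every $\tau_i^k$. Since $X'=\eta-\gamma$,
$$x_i^k-X(\tau_i^k)=a_i^k+\int_{t_k}^{\tau_i^k}\big(\gamma(t)-\gamma^k-\eta(t)\big)\,dt .$$
On the other hand,
$$r_i^k=\big(\nabla f_i(x_i^k)-\nabla f_i(X(\tau_i^k))\big)+\big(G_i(\tau_i^k)-G_i(t_k)\big).$$
The Lipschitz property and Minkowski's inequality yield
$$\|r^k\|\le\|a^k\|+(1+T)\int_{I_k}V+\int_{I_k}|\eta| .$$
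If $t\in I_k$, then $k\in\mathcal K(t)$ and $w(t_k)\lesssim w(t)$. So for any $\varphi\ge0$, Cauchy–Schwarz and (5) give
$$\sum_{t_k>t^\circ}w(t_k)^2\Big(\int_{I_k}\varphi\Big)^2\lesssim\int_{t\ge t^\circ-T}w^2\varphi^2\sum_{k\in\mathcal K(t)}\theta_k\,dt\lesssim\chi M^2d\,\|\varphi\mathbf 1_{t\ge t^\circ-T}\|_w^2 .$$

Suppose next that $t_k\le t^\circ$. We use
$$\|r^k\|\le\|\tilde x^k\|\le\|a^k\|+\|\tilde\tau^k\|\,|\gamma^k|,\qquad |\gamma^k|^2\lesssim\frac1T\int_{t_k}^{t_k+T}\big(|\gamma|^2+T^2V^2\big),$$
where the last inequality follows from $|\gamma'|\le V$. The second bound in (5) gives
$$\sum_{t_k\le t^\circ}w(t_k)^2\|\tilde\tau^k\|^2|\gamma^k|^2\lesssim M^2d\,\big(\|\gamma\mathbf 1_{t\le t^\circ+T}\|_w^2+\|V\|_w^2\big).$$
Together, the two cases show that
$$[r]_w\lesssim[a]_w+M\sqrt d\,\big(\mathcal N+\sqrt\chi\,\|\eta\|_w\big).$$

Insert this bound and (9) into (10). The coefficient of $[c]_w$ on the right is $\lesssim M^2(1+b)d\le\varepsilon$, so that term can be absorbed. We also have $M^{3/2}(1+b)\|\tilde x^0\|\le M\sqrt{1+b}\,R$ and $(1+b)M^2T\sqrt d=3\rho M\sqrt d$. Therefore
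$$[c]_w\lesssim w(0)M\sqrt{1+b}\,R+M^2\sqrt d\,\big(\mathcal N+\sqrt\chi\,\|\eta\|_w\big).\tag{11}$$

On a nonempty interval $(t_k,t_{k+1})$ with $k<K$, we have
$$\eta(t)=\gamma(t)-\gamma^k-\frac1{nh_k}\sum_id_i^kc_i^k .$$
Here $|\gamma(t)-\gamma^k|\le v^k$, and
$$\Big|\frac1n\sum_id_i^kc_i^k\Big|^2\le d\,\bar d^k\|c^k\|^2\le2dh_k\|c^k\|^2 .$$
It follows that $\|\eta\|_w\lesssim\sqrt d\,[c]_w+d\|V\|_w$. By (11),
$$\|\eta\|_w\lesssim w(0)\sqrt\rho\,R+M^2d\,\mathcal N+\varepsilon\|\eta\|_w .$$
Since $\|\eta\|_w$ is finite, we can absorb the last term, which proves (7).

For (8), take $t^\circ=-1$, so that $\mathcal N\le2\sqrt\chi\,\|V\|_w$. Substitute (11) into (9) and use $M\sqrt d\le1$. ∎

We can now state the main result, for general $L$.

**Theorem 1.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Assume A1–A3 and*
$$\varepsilon=\sqrt\chi\,M^2(L+b)\,d_{\max}\le\varepsilon_0 .$$
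*Let $t_k$ be the mean of the clocks (4), which lies between $\frac12\sum_{l<k}\bar d^l$ and $\frac32\sum_{l<k}\bar d^l$. Then the iterates of (2) have the following properties.*

*(i) For every $k$,*
$$f(\bar x^k)-f^*\le\frac{CLR^2}{1+Lt_k},\qquad |\nabla f(\bar x^k)|\le\frac{CLR}{1+Lt_k},\qquad \|\tilde x^k\|\le\frac{C(\sqrt M\|\tilde x^0\|+\varepsilon R)}{1+Lt_k}.$$

*(ii) For every $k$,*
$$|\bar x^k-\Phi(t_k)|\le C\,M^2(L+b)\,d_{\max}\,R\,\sqrt{1+\ln\chi}.\tag{12}$$

*(iii) All sequences $x_i^k$ converge to a common point $y^\infty$. If $\sum_k\bar d^k=\infty$, then $y^\infty$ minimizes $f$, and its distance from $\lim_{t\to\infty}\Phi(t)$ is at most the right-hand side of (12). In this case $f(\bar x^k)-f^*$ and $|\nabla f(\bar x^k)|$ are both $o(1/t_k)$.*

*(iv) If $f$ is $\mu$-strongly convex, then $f(\bar x^k)-f^*+L\|\tilde x^k\|^2\le CLR^2\exp(-\mu t_k)$.*

*Proof.* Let $L=1$ and fix a horizon $K$. None of the constants below depends on $K$.

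(i) Take $w=\ell=1+t$ and $t^\circ=-1$ in Lemma 4. Since $\int|\eta|\le\|\eta\|_\ell$, Lemmas 4 and 3 give, respectively,
$$\|\eta\|_\ell\lesssim R+\varepsilon\|V\|_\ell,\qquad \|V\|_\ell\lesssim R+\|\eta\|_\ell<\infty .$$
For small $\varepsilon_0$ the product of the two gains is less than $\frac12$. Hence, using Lemma 3 once more,
$$\|\eta\|_\ell+\|V\|_\ell+\|\gamma\|_{\sqrt\ell}\lesssim R.\tag{13}$$
Lemma 3 also gives the first two bounds in (i). The third follows from (8) and $\|\tilde x^k\|\le\|a^k\|+T|\gamma^k|$.

(ii) Apply Lemma 4 again, now with $t^\circ=\chi$ and
$$w(t)=\min\Big\{\sqrt T\exp(t/T),\ \sqrt{\ell(t)}+\frac{\ell(t)}{\sqrt\chi}\Big\}.$$
This is a weight, and $w(0)\le\sqrt T\lesssim\sqrt\rho$. It satisfies

- $w\le2\ell$ everywhere,
- $w\lesssim\sqrt\ell$ for $t\le\chi+T$,
- $w\le2\ell/\sqrt\chi$ for $t\ge\chi-T$.

So (13) gives $\mathcal N\lesssim R$, and (7) gives $\|\eta\|_w\lesssim\rho R$. Moreover,
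$$\int_0^\infty w^{-2}\le\frac12+\int_0^\infty\min\Big\{\frac1\ell,\frac\chi{\ell^2}\Big\}=\frac32+\ln\chi .$$
By Cauchy–Schwarz,
$$\int_0^\infty|\eta|\lesssim\rho R\sqrt{1+\ln\chi}.\tag{14}$$
Since $\nabla f$ is monotone, $\frac{d}{dt}|X-\Phi|\le|\eta|$ almost everywhere. This proves (12).

(iii) Let $t_\infty=\lim t_k$, and let $X$ now interpolate the whole sequence $\bar x^k$ on $[0,t_\infty)$. Letting $K\to\infty$, we see that $X$ is bounded, that $|\eta|$ and $\ell^2|\eta|^2$ are integrable, and that $\sum_k\|a^k\|^2<\infty$.

If $t_\infty<\infty$, then $X'=\eta-\gamma$ is integrable, so $\bar x^k$ converges. Also $d^k\to0$, so $\theta_k\to0$ by (4). Hence $\tilde x^k=a^k-\tilde\tau^k\otimes\gamma^k\to0$.

If $t_\infty=\infty$, then (i) shows that $\tilde x^k\to0$ and that every cluster point $y^\infty$ of $\bar x^k$ is a minimizer. Monotonicity gives
$$|X(t)-y^\infty|\le|X(s)-y^\infty|+\int_s^\infty|\eta|\qquad(t\ge s),$$
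so $X(t)\to y^\infty$. The same argument, with $\eta=0$ and Lemma 3, shows that $\Phi$ converges, and we pass to the limit in (12).

For the rates, apply Lemma 3 on $[s,\infty)$ with $\ell_0=0$ and $y=y^\infty$. It yields
$$\limsup_{t\to\infty}\big(t(f(X)-f^*)+t^2|\gamma|^2\big)\lesssim Q_s^2,$$
where the corresponding constant $Q_s$ tends to zero as $s\to\infty$.

(iv) Return to a finite horizon, and take $w=\exp(\mu t/2)$ and $t^\circ=-1$. Since $2\mu(f(X)-f^*)\le|\gamma|^2$,
$$\big(w^2(f(X)-f^*)\big)'\le w^2\big(|\eta|^2-\tfrac14|\gamma|^2\big).$$
Therefore
$$\sup_t w^2(f(X)-f^*)+\|\gamma\|_w^2\lesssim R^2+\|\eta\|_w^2<\infty .$$
By (6), $V\le|\gamma|+|\eta|$, so (7) gives $\|\eta\|_w\lesssim R+\varepsilon\|\gamma\|_w$. Thus the left-hand side above is $\lesssim R^2$. The bound on $\tilde x^k$ follows from (8) and $|\gamma^k|^2\le2(f(\bar x^k)-f^*)$. ∎

By (iii), any two admissible runs from the same initial state, with non-summable average steps, end within twice the right-hand side of (12) of each other. This remains true if the two runs use different networks with the same $M$.

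With a common step, the condition of Theorem 1 reads $d_{\max}\le\varepsilon_0/(M^2(L+b))$. For $b=0$ it has the same dependence on $m$ and $\nu$ as the condition under which [9] proves an ergodic rate. It can be more restrictive by a factor of order $\ln^2n$, which comes from Remark 2.1.

## 4 Analytical Study of the Influence of the Step Sizes

We now show that the nodes can move the limit as far as Theorem 1 allows. Two nodes will alternate their steps in resonance with a negative eigenvalue of the consensus matrix.

Let $n\ge3$, let $\Pi$ be the permutation matrix that exchanges nodes 1 and 2, and set
$$W=\nu\Pi+(1-\nu)\tfrac1nee^T,\qquad \nu=4^{-1/M}.\tag{15}$$
Since $W^M-\frac1nee^T=\frac14(\Pi^M-\frac1nee^T)$, the constant sequence $W$ satisfies A2. Also $(1-\nu)^{-2}\ge M^2/2$. We take $B^k=0$, $u^0=0$ and $x^0=e\otimes y^0$.

Fix $t^*>0$ and a finite union $S\subset(0,t^*)$ of closed intervals. With $\pi=(2,2,\frac1n,\dots,\frac1n)$ and $\iota=(1,-1,0,\dots,0)$, define
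$$d^k=\alpha\big(\pi+s_k(-1)^k\iota\big),\qquad s_k=\mathbf 1_S(kh),\qquad h=\alpha\bar\pi.\tag{16}$$
All steps lie in $[\alpha/n,3\alpha]$, and $t_k=kh$ whatever $S$ is. We compare this run with the *reference run*, in which $S=\emptyset$. The following lemma is an averaging argument.

**Lemma 5.** *Let the $f_i$ be $C^2$ with bounded Hessians, not necessarily convex, and let $f_1=f_2$. Put $k_1=\lfloor t^*/h\rfloor$. As $\alpha\to0$, both runs satisfy $x_i^{k_1}=\Phi(t^*)+O(\alpha)$ and $\tilde z^{k_1}=O(\alpha)$. The value of $\bar x^{k_1}$ in run (16) minus its value in the reference run is $\alpha\delta(t^*)+o(\alpha)$, where*
$$\delta'=-\nabla^2f(\Phi)\,\delta+A\,\mathbf 1_S\,\frac{d}{dt}\nabla f_1(\Phi),\qquad \delta(0)=0,\tag{17}$$
*and*
$$A=\frac4{n\bar\pi(1-\nu)^2}\ge\frac25M^2 .$$

*Proof.* In this proof the constants may depend on everything except $\alpha$ and $k\le k_1$. From (3),
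$$\tilde x^{k+1}=\nu\Pi\tilde x^k-JD^kz^k,\qquad \tilde z^{k+1}=\nu\Pi\tilde z^k+J\Delta\nabla F(x^k).\tag{18}$$
Let $Z_k=\max_{l\le k}\|z^l\|$. The first recursion shows that $\tilde x^k$ and $\Delta x^k$ are $O(\alpha Z_k)$. Consequently,
$$\Delta\bar z^k=O(\alpha Z_k),\qquad \|\tilde z^{k+1}\|\le\nu^{k+1}\|\tilde z^0\|+O(\alpha Z_k).$$
Since $k_1=O(1/\alpha)$, Gronwall's inequality gives $Z_k=O(1)$. Hence $\tilde x^k=O(\alpha)$, $\tilde z^k=O(\alpha+\nu^k)$ and
$$\Delta\bar x^k=-h\big(\nabla f(\bar x^k)+O(\alpha+\nu^k)\big).\tag{19}$$
A second application of Gronwall's inequality gives $\bar x^k=\Phi(t_k)+O(\alpha)$.

Let $j=\lceil2\ln\alpha/\ln\nu\rceil$, so that $\nu^j\le\alpha^2$. Call $k$ *regular* if $k\ge3j$ and $s_l$ is constant on $[k-2j,k]$. Only $O(\ln(1/\alpha))$ indices are not regular.

For regular $k$, write $s=s_k$, $g=\nabla f(\Phi(t_k))$ and $H_i=\nabla^2f_i(\Phi(t_k))$. On $[k-2j,k]$ we have $x_i^l=\Phi(t_k)+o(1)$ and $z_i^l=g+o(1)$, uniformly. We use $\Pi\pi=\pi$ and $\Pi\iota=-\iota$ to solve the first recursion in (18). For $l\in[k-j,k]$ this gives
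$$\tilde x^l=\frac{\alpha}{1-\nu}\big(s(-1)^l\iota-\tilde\pi\big)\otimes g+o(\alpha).$$
Since $H_1=H_2$, it follows that for $l\in[k-j,k-1]$,
$$\Delta\nabla F(x^l)=-h\,(H_ig)_i-\frac{2\alpha s(-1)^l}{1-\nu}\,\iota\otimes H_1g+o(\alpha).$$
Solving the second recursion in (18), and expanding the mean of $\nabla F(x^k)$, we get
$$\tilde z^k=-\frac{h}{1-\nu}J(H_ig)_i+\frac{2\alpha s(-1)^k}{(1-\nu)^2}\,\iota\otimes H_1g+o(\alpha),$$
$$\bar z^k=\nabla f(\bar x^k)-\frac{\alpha}{n(1-\nu)}\sum_i\tilde\pi_iH_ig+o(\alpha).$$
Substitute these expressions into $\Delta\bar x^k=-\frac1n\sum_id_i^kz_i^k$. The result is
$$\Delta\bar x^k=-h\big(\nabla f(\bar x^k)+\alpha\zeta(t_k)+\alpha As_kH_1g+o(\alpha)\big),$$
where the function $\zeta$ does not depend on $S$.

Let $\alpha\delta^k$ be the difference between the averages of the two runs. We already know that $\delta^k=O(1)$. For small $\alpha$ the runs coincide for $k\le3j$, because $\min S>0$. At each later irregular index, (19) shows that $\delta^k$ changes by $O(\alpha)$. At regular indices,
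$$\Delta\delta^k=-h\big(\nabla^2f(\Phi(t_k))\delta^k+As_kH_1g+o(1)\big).$$
Since $H_1g=-\frac d{dt}\nabla f_1(\Phi)$ at $t=t_k$, this is an Euler scheme for (17) whose total defect tends to zero. The claim follows. ∎

**Theorem 2.** *There are absolute constants $c,L,n_0>0$ such that the following holds for all $n\ge n_0$ and $M\ge1$. There exist costs satisfying A1 in dimension $O(\ln n)$, a constant symmetric matrix satisfying A2, and a consensual initial point with $R=1$. For every sufficiently small $d_{\max}$, there are two step-size sequences with values in $[d_{\max}/(3n),d_{\max}]$ for which (2), with $B^k=0$, converges to two minimizers at distance at least*
$$c\,M^2L\,d_{\max}\,R\,\sqrt{\ln n}.$$

These steps satisfy A3 with $\chi=n$. Taking $n=\lfloor\chi\rfloor$, we see that the bound in Theorem 1(iii) is optimal up to an absolute constant for $b=0$ and every $\chi\ge n_0+1$.

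*Proof.* Let $N$ be the largest multiple of 4 with $16^{N+1}\le n$, and take $n_0$ large enough that $N\ge12$. Put $t^*=4^{N+1}$, so that $(t^*)^2\le n$. We work in $\mathbb R^{N+1}$ and denote the last coordinate vector by $\xi$. Let
$$f_0(y)=\frac12\sum_{j=1}^N4^{-j}y_j^2,\qquad y^0=N^{-1/2}(1,\dots,1,0),$$
and let $\Phi_0$ be the gradient flow of $f_0$ from $y^0$. Quadratics with geometrically spaced eigenvalues are known to have long gradient paths [16], and this is the property we exploit.

Set $P_j=\Phi_0(4^j)$ for $1\le j\le N/2$, and $r=1/(6\sqrt N)$. If $l>j$, the $j$-th coordinates of $P_j$ and $P_l$ differ by at least $N^{-1/2}(\exp(-1)-\exp(-4))>2r$. Also $|P_j|^2\ge\frac12\exp(-\frac12)$. So the balls of radius $r$ around the $P_j$ are disjoint and lie in $\{|y|>\frac12\}$.

Fix a smooth function $\varphi$ with $\varphi(0)=1$ and $\varphi=0$ on $[\frac12,\infty)$. Define
$$\beta(y)=\langle\xi,y\rangle\varphi(|y|^2),\qquad q(y)=r^2\sum_{j\le N/2,\ j\text{ even}}\beta\big((y-P_j)/r\big).$$
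Then $\|\nabla^2q\|\le C_0$ for an absolute constant $C_0$. Moreover, $\langle\xi,\nabla q(P_j)\rangle$ equals $r$ for even $j$ and $0$ for odd $j$.

Next let $\psi(y)=\Psi(|y|)$, where $\Psi=0$ on $[0,\frac14]$ and $\Psi''$ is continuous, nondecreasing, and equal to $4C_0$ on $[\frac38,\infty)$. Then $0\preceq\nabla^2\psi\preceq4C_0I$ everywhere, and $\nabla^2\psi\succeq C_0I$ for $|y|\ge\frac12$. Hence $U=q+\psi$ is convex and vanishes for $|y|\le\frac14$. Take
$$f_1=f_2=f_0+U,\qquad f_i=f_0\quad(i\ge3).$$
Assumption A1 holds with $L=1+5C_0$. Every $f_i$ is minimized at $y^*=0$, so $R=1$.

We use (15) and (16) with $\alpha=d_{\max}/3$ and
$$S=\bigcup_{j\le N/2,\ j\text{ even}}[4^{j-1},4^j].$$
The flow $\Phi$ of $f=f_0+\frac2nU$ stays in the unit ball. Monotonicity of $\nabla f_0$ gives $|\Phi-\Phi_0|\le2Lt^*/n\le2L/t^*$ on $[0,t^*]$. In particular $|\Phi(t^*)|<\frac18$ if $n_0$ is large.

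Since $\nabla^2f\succeq0$, equation (17) gives $|\delta|\le AL^2t^*$. Because $f_0$ does not depend on the last coordinate,
$$\int_0^{t^*}|\langle\xi,\nabla^2f(\Phi)\delta\rangle|\lesssim\frac{A(t^*)^2}{n}\le A .$$
Also $\langle\xi,\nabla\psi(P_j)\rangle=0$, since $\psi$ is radial and $P_j\perp\xi$. Integrating the $\xi$-component of (17) over the $N/4$ intervals of $S$, we find
$$\langle\xi,\delta(t^*)\rangle=A\Big(\frac{Nr}4+O\Big(\frac N{t^*}\Big)+O(1)\Big)=A\Big(\frac{\sqrt N}{24}+O(1)\Big),$$
with absolute implied constants. For large $n_0$ this is at least $c'M^2\sqrt{\ln n}$, with $c'>0$ absolute.

It remains to show that this displacement survives after iteration $k_1$. The norm $|\Phi(t)|$ is nonincreasing. By Theorem 1(i) and (ii), for small $\alpha$ all $x_i^k$ with $k\ge k_1$ lie in $\{|y|<\frac14\}$, in both runs. There every local gradient is orthogonal to $\xi$. So $\langle\xi,\bar z^k\rangle=0$, and by (18) the $\xi$-component of $\tilde z^k$ is $O(\alpha\nu^{k-k_1})$.

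Thus $\langle\xi,\bar x^k\rangle$ changes by only $O(\alpha^2)$ after $k_1$. By Theorem 1(iii) both runs converge to minimizers. The $\xi$-components of these differ by $\alpha\langle\xi,\delta(t^*)\rangle+o(\alpha)$, which proves the theorem. ∎

**Remark 4.1.** Convexity of the sum cannot replace convexity of the local costs in (12). Take $n=4$, $f_1=f_2=f_0+q$ and $f_3=f_4=f_0-q$, with any multiple $N\ge12$ of 4. Then $f=f_0$ is convex, and (17) gives $\langle\xi,\delta(t^*)\rangle=A\sqrt N/24$ exactly.

To control the iterations after $k_1$, apply Theorem 1 to the method restarted from $(x^{k_1},u^{k_1})$ with all costs equal to $f_0$. For small $\alpha$ its iterates stay in $\{|y|<\frac14\}$, where $q=0$, so they coincide with the true iterates. As above, the two limits are then at distance at least $c''M^2d_{\max}\sqrt N$, with $c''>0$ absolute. Here $n$, $\chi$, $L$ and $R$ are fixed, while $N$ is arbitrary.

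**Remark 4.2.** The factor $M^2$ in the step-size condition is also necessary, by a standard eigenvalue computation. Take (15), $B^k=0$, $f_i(y)=y^2/2$ and a common step $\alpha$. The mode along $\iota$ has characteristic polynomial $(\lambda+\nu)^2+\alpha(\lambda-1)$. It has a root below $-1$ whenever $\alpha>(1-\nu)^2/2$, and in particular whenever $\alpha>1/M^2$.

## 5 Conclusions

For convex local costs, uncoordinated time-varying steps below the safeguard of Theorem 1 cannot prevent the methods (2) from converging, and they give the nodes little control over the outcome. For $b=0$ and $\chi$ above an absolute constant, the largest displacement of the limit that they can produce has order $M^2Ld_{\max}R\sqrt{\ln\chi}$. A node whose steps are $\chi$ times the average therefore gains only a factor $\sqrt{\ln\chi}$ in influence.

We have not optimized the absolute constants. We do not know whether the factor $\sqrt\chi$ in the step-size condition is necessary, or whether the dependence on $b$ is sharp. As in [11], the choice $b=1/d_{\max}$, which includes EXTRA, lies outside the analysis. Weight-imbalanced networks also remain open.
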